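# A Short Proof of the Regret Bound for Dynamic Service Mode Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Hu, Kalvit and Sarhangian showed that an episodic UCB algorithm learns to switch between the two service modes of a Markovian single-server queue with $\tilde O(\sqrt t)$ regret. We give a short, self-contained proof. The setting is their non-degenerate one: the rates are known, the holding cost is positive, the service rates differ, and the faster one stabilizes the queue. Rewards are sub-Gaussian with unknown means in $[0,R]$. For every horizon $T\ge2$ and exploration coefficient $\alpha\ge 9$, their algorithm has regret $O(\sqrt{\alpha t\log T})$ at all times $t\le T$, uniformly over the reward distributions. The original statement requires $\alpha\ge30$. A single inequality replaces their four-term regret decomposition, and only first moments of busy cycles are used. We also prove the full-information facts on which the theorem rests.

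## 1 Introduction

A provider with a fast service mode and a slower, possibly better one must weigh quality against congestion. When the quality of each mode is unknown, it has to be learned while customers wait. Xing, Hu, Kalvit and Sarhangian [14] model this problem as a single-server queue. Their algorithm chooses a queue-length threshold optimistically each time the system empties. Their main result (Theorem 2 of [14]) is an $\tilde O(\sqrt t)$ regret bound, which they obtain by splitting the regret into transient regret, learning regret, residual error and approximation error.

We show that two observations make this split unnecessary.

1. *The unfinished episode needs only a one-sided bound.* While the queue is long, the system earns less than the optimal rate. Running the last episode to its end can therefore lower the expected regret by at most a constant, however long the queue is at time $t$ (Lemma 1).
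2. *It matters only whether an episode samples a mode, and not how often.* The episodes that sample a given mode all start with different sample counts, so each confidence width is paid at most once (Lemma 2).

What remains is the usual optimism argument. We need no rate of convergence to stationarity, no tail or higher-moment bound for busy cycles, and no concentration for the number of episodes or samples. Our comparison with the original proof rests on its description in the workshop paper [14]; the full-length version was not available to us.

**Related work.** First, the model, the algorithm, the threshold bound $\bar Q$ and the use of regenerative cycles for this problem come from [14]. Prabuchandran et al. [9] treat policies as bandit arms over recurrence cycles and sketch a regret analysis. Cohen et al. [3] use busy cycles and Wald's identity in admission control. Chen et al. [2] analyze optimistic pricing in a queue, with regret measured over a given number of cycles. Second, the optimism argument is standard [1]. Lemma 2 applies the triggering-probability equivalence of Liu et al. [6], and the second inequality in (9) plays the role of the smoothness condition of Wang and Chen [13]. Third, monotone optimal policies for service rate control are classical [11, 4]. Our derivation uses occupation measures, which go back to Manne [7], and the argument behind revenue-ordered assortments [12]. Our contribution is the short reduction of the theorem to these elementary ideas.

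## 2 Model and Problem Formulation

Customers arrive at an initially empty single-server queue as a Poisson process $J(t)$ of rate $\lambda>0$. Let $X(t)\le J(t)$ be the number in the system. Each customer present costs $c$ per unit time.

**Service modalities.** The server may switch preemptively between a base mode $b$ and a premium mode $p$, with exponential service rates $\mu^b$ and $\mu^p$. We assume throughout that
$$c>0,\qquad 0<\mu^p<\mu^b,\qquad \lambda<\mu^b .$$
This is the non-degenerate case of [14], for which their algorithm is specified. It includes all three of their stability regimes.

**Rewards.** The $n$th completion in mode $m$ pays the $n$th entry of an i.i.d. list of $\sigma$-sub-Gaussian variables with mean $r^m$, where $\sigma>0$. The two lists are independent of each other and of the arrival and service clocks. We read the bound $R$ on the means in [14] as $r^b,r^p\in[0,R]$. The end of §3 explains why a lower bound is needed.

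**Objective.** A non-anticipating policy selects the mode $m(s)$ at time $s$. Completions in the mode in use have intensity $\mu^{m(s)}$ while the system is nonempty. The expected net reward up to time $t$ is therefore $\mathbb E\int_0^tf(s)\,ds$, where
$$f(s)=\mu^{m(s)}r^{m(s)}\mathbf 1\{X(s)\ge1\}-cX(s).$$
The benchmark, taken over all policies with the means known, and the regret are
$$\mathtt{OPT}=\sup_\pi\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^tf(s)\,ds,\qquad \mathtt{Regret}(t)=\mathbb E\int_0^t\big(\mathtt{OPT}-f(s)\big)\,ds. \tag{1}$$

**Threshold policies.** For an integer $q\ge1$, the policy $\pi_q$ uses the base mode exactly when $X\ge q$. Under $\pi_q$, the queue is a positive recurrent birth–death chain. Writing $\rho=\lambda/\mu^p$, its stationary law is
$$F_q(x)\propto\rho^{\min(x,q-1)}(\lambda/\mu^b)^{(x-q+1)^+},$$
which has a finite mean $L_q$. The throughputs of the two modes, $\theta^p_q=\mu^p\sum_{1\le x<q}F_q(x)$ and $\theta^b_q=\mu^b\sum_{x\ge q}F_q(x)$, sum to $\lambda$. For $U=(U^p,U^b)\in\mathbb R^2$, put
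$$\mathtt{VAL}(q;U)=\theta_q^pU^p+\theta_q^bU^b-cL_q,\qquad \mathtt{VAL}(q)=\mathtt{VAL}\big(q;(r^p,r^b)\big). \tag{2}$$
In particular, $\mathtt{VAL}(1)=\lambda r^b-c\lambda/(\mu^b-\lambda)$.

**Standard facts.** We use two textbook facts.

- **(F1)** In an irreducible positive recurrent chain with bounded rates, the time until the next jump into a given state has finite mean from every starting state. The expected time spent at $x$ during one cycle is the mean cycle length times the stationary probability of $x$ [8, §3.5]. We write $\ell_q$ for the mean length of a cycle from $0$ back to $0$ under $\pi_q$. By the renewal-reward theorem [10, §3.6], $\pi_q$ has long-run value $\mathtt{VAL}(q)$.
- **(F2)** The average of $n$ i.i.d. $\sigma$-sub-Gaussian variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/(2\sigma^2)}$ [5, Corollary 5.5].

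## 3 Full Information Setting

The algorithm of [14] searches the thresholds $[\bar Q]=\{1,\dots,\bar Q\}$. If $\lambda<\mu^p$, it takes
$$\bar Q=\left\lceil\frac{\mu^b(\mu^p-\lambda)R}{c(\mu^b-\mu^p)}+\frac{\lambda(\mu^b-\mu^p)}{(\mu^b-\lambda)(\mu^p-\lambda)}\right\rceil. \tag{3}$$
If $\lambda\ge\mu^p$, it takes
$$\bar Q=\left\lceil\frac{A-1+\sqrt{(1-A)^2+4Ay}}2\right\rceil+1,\quad y=\frac{\mu^b}{\mu^b-\lambda},\quad A=\frac{2R(\mu^p+\mu^b)}c+\frac{2\lambda}{\mu^b-\lambda}. \tag{4}$$
The next statement is established in [14] separately from the regret bound. We prove it so that nothing is assumed from that paper.

**Proposition 1 (The search range contains an optimal policy)** *There is a threshold $Q^*\le\bar Q$ with $\mathtt{OPT}=\mathtt{VAL}(Q^*)$.*

*Proof.* Consider probability vectors $\nu=(\nu_0,(\nu_x^p,\nu_x^b)_{x\ge1})$ on queue lengths and modes. Write $\nu_x=\nu_x^p+\nu_x^b$ for $x\ge1$, and set
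$$L=\sum_xx\nu_x,\qquad v(\nu)=\sum_{x\ge1,\,m}\mu^mr^m\nu_x^m-cL.$$
Call $\nu$ *balanced* if $L<\infty$ and
$$\lambda\nu_{x-1}=\mu^p\nu_x^p+\mu^b\nu_x^b\qquad(x\ge1). \tag{5}$$

*Step 1: no policy beats all balanced vectors.* Take a policy whose long-run value exceeds $-\infty$. Let $\nu(t)$ list the expected fractions of $[0,t]$ spent at each queue length and mode, so that $v(\nu(t))=\frac1t\mathbb E\int_0^tf$. The reward part of $v$ is bounded, so the means of $\nu(t)$ stay bounded as $t\to\infty$. A subsequence therefore converges to a probability vector $\nu$. By Fatou's lemma, $\nu$ has finite mean and $v(\nu)$ is at least the value of the policy. The numbers of jumps $x-1\to x$ and $x\to x-1$ in $[0,t]$ differ by at most one. Taking expectations, dividing by $t$ and passing to the limit gives (5).

*Step 2: a threshold gives the best balanced vector.* Let $\delta=\mu^b-\mu^p$ and $\Delta=r^p-r^b$. By (5), $\nu_x\le\rho\,\nu_{x-1}$. Hence $\nu_0>0$ and
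$$u_x:=\delta\nu_x^p/\nu_0\in[0,\delta\rho^x].$$
Now (5) reads $\mu^b\nu_x-\lambda\nu_{x-1}=\nu_0u_x$. Summing over $x\ge1$, with weights $1$ and then $x$, gives
$$\mu^b-\lambda=\nu_0\Big(\mu^b+\sum_xu_x\Big),\qquad(\mu^b-\lambda)L=\lambda+\nu_0\sum_xxu_x .$$
The total throughput is $\lambda$, so the reward part of $v(\nu)$ equals $\lambda r^b+(\mu^p\Delta/\delta)\,\nu_0\sum_xu_x$. Therefore
$$v(\nu)-\mathtt{VAL}(1)=\frac{\sum_xu_x(D-cx)}{\mu^b+\sum_xu_x},\qquad D:=\frac{\mu^p(\mu^b-\lambda)\Delta}{\delta}. \tag{6}$$
Let $G\ge0$ solve
$$\mu^bG=\sum_{x\ge1}\delta\rho^x(D-cx-G)^+. \tag{7}$$
A solution exists because the right side is a finite sum that is nonnegative, continuous and nonincreasing in $G$. Then $\sum_xu_x(D-cx-G)\le\mu^bG$, which says that the ratio in (6) is at most $G$.

Put $Q^*=\min\{x\ge1:cx\ge D-G\}$. The stationary law of $\pi_{Q^*}$ has $u_x=\delta\rho^x$ for $x<Q^*$ and $u_x=0$ otherwise, so it attains equality. With Step 1, this gives $\mathtt{OPT}=\mathtt{VAL}(Q^*)=\mathtt{VAL}(1)+G$.

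*Step 3: $Q^*\le\bar Q$.* Suppose $\lambda<\mu^p$. The stationary law of the always-premium queue is balanced, and its value is $\lambda r^p-c\lambda/(\mu^p-\lambda)$. Hence $G\ge\lambda\Delta-c\lambda\delta/((\mu^b-\lambda)(\mu^p-\lambda))$. Since $\Delta\le R$,
$$\frac{D-G}c\le\frac{\mu^b(\mu^p-\lambda)\Delta}{c\,\delta}+\frac{\lambda\delta}{(\mu^b-\lambda)(\mu^p-\lambda)}\le\bar Q,$$
and so $Q^*\le\bar Q$.

Suppose instead that $\lambda\ge\mu^p$. Then $F_{Q^*}$ is nondecreasing on $\{0,\dots,Q^*-1\}$, so $L_{Q^*}\ge(Q^*-1)/2$. Thus
$$-\frac{c\lambda}{\mu^b-\lambda}\le\mathtt{VAL}(1)\le\mathtt{VAL}(Q^*)\le\lambda R-\frac{c(Q^*-1)}2,$$
which gives $Q^*\le A+1$. Since $y\ge1$, the square root in (4) is at least $1+A$, so $\bar Q\ge A+1$. ∎

Steps 1 and 2 hold for arbitrary real means, and they show that $Q^*$ is the smallest optimal threshold. By (7), $D-G\to\infty$ as $\Delta\to\infty$. So if $r^b$ could be arbitrarily negative, $[\bar Q]$ might contain no optimal threshold.

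## 4 Online Learning Setting: A Direct Regret Bound

Let $S_0=0$, and let $S_k$ be the $k$th time at which a departure empties the system. Episode $k$ runs from $S_{k-1}$ to $S_k$. Let $N_k^m$ count the mode-$m$ completions in the first $k$ episodes, and let $\hat r^m(n)$ be the average of the first $n$ entries of list $m$. The average of no samples is not specified in [14]. We allow $\hat r^m(0)$ to be any fixed number in $[0,R]$, such as $0$.

**Algorithm 1 (Episodic UCB [14])** Set $q_1=1$ and $w(n)=\sqrt{\alpha\sigma^2\log T/(n+2)}$. For $k=1,2,\dots$:

- Follow $\pi_{q_k}$ throughout episode $k$.
- Compute $U_k^m=\hat r^m(N_k^m)+w(N_k^m)$ for $m\in\{b,p\}$.
- Let $q_{k+1}$ be the smallest maximizer of $\mathtt{VAL}(q;U_k)$ over $q\in[\bar Q]$.

**Theorem 1 (Regret of Algorithm 1)** *Under the assumptions of §2, there is a constant $C$, depending only on $(\lambda,\mu^p,\mu^b,\sigma,R,c)$, such that for all $\alpha\ge9$, $T\ge2$ and $0\le t\le T$, Algorithm 1 satisfies*
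$$\mathtt{Regret}(t)\le C\sqrt{\alpha\,t\log T}.$$

Taking $\alpha\ge30$ gives Theorem 2 of [14].

**Two lemmas on episodes.** Both lemmas hold for any rule that chooses $q_k\in[\bar Q]$ from the history $\mathcal G_{k-1}$ up to time $S_{k-1}$. Fix $t$, and let $K=\min\{k:S_k>t\}$ be the episode in progress at time $t$. Each finished episode and each sample requires its own arrival, so
$$K\le J(t)+1,\qquad N_{k-1}^m\le J(t)\quad\text{for }k\le K.$$
The event $\{k\le K\}=\{S_{k-1}\le t\}$ lies in $\mathcal G_{k-1}$, and $\mathbb EK<\infty$. Fubini's theorem thus gives Wald's identity
$$\mathbb E\sum_{k\le K}Y_k=\mathbb E\sum_{k\le K}\mathbb E[Y_k\mid\mathcal G_{k-1}], \tag{8}$$
whenever the $Y_k$ are nonnegative or $\mathbb E[|Y_k|\mid\mathcal G_{k-1}]$ is bounded by a constant.

**Lemma 1 (From time to episodes)** *Let $g(q)=\ell_q(\mathtt{OPT}-\mathtt{VAL}(q))$. There is a constant $C_0$, depending only on $(\lambda,\mu^p,\mu^b,R,c)$, such that*
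$$\mathtt{Regret}(t)\le C_0+\mathbb E\sum_{k\le K}g(q_k).$$

*Proof.* Put $z(s)=\mathtt{OPT}-f(s)$. Given $\mathcal G_{k-1}$, episode $k$ is one cycle of $\pi_{q_k}$. By (F1), the integral of $z$ over it has conditional mean $g(q_k)$. The integral of $|z|$ has bounded conditional mean, because each $L_q$ is finite. So (8) gives
$$\mathtt{Regret}(t)=\mathbb E\sum_{k\le K}g(q_k)-\mathbb E\int_t^{S_K}z(s)\,ds .$$
Since $\mathtt{OPT}\ge\mathtt{VAL}(1)$, we have
$$z(s)\ge cX(s)-B,\qquad B:=\mu^bR+\frac{c\lambda}{\mu^b-\lambda}.$$
Let $\tau$ be the first time $s\ge t$ with $X(s)\le\lceil B/c\rceil$. Then $\tau<S_K$, because $X=1$ just before $S_K$. We have $z\ge0$ on $[t,\tau)$ and $z\ge-B$ always, so
$$-\int_t^{S_K}z(s)\,ds\le B\,(S_K-\tau).$$
Let $h$ be the largest mean time until the next jump into $0$ under $\pi_q$, over thresholds $q\le\bar Q$ and starting states $x\le\lceil B/c\rceil$. There are finitely many such pairs, so $h<\infty$ by (F1). The strong Markov property at $\tau$ gives $\mathbb E[S_K-\tau]\le h$. Take $C_0=Bh$. ∎

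Let $\gamma_q^m$ be the probability that a cycle of $\pi_q$ contains at least one mode-$m$ completion.

**Lemma 2 (Each sample count is paid once)** *Fix a mode $m$. For each $n\ge0$, let $\varphi(n)\ge0$ be a constant or a function of the first $n$ entries of list $m$. Then*
$$\mathbb E\sum_{k\le K}\gamma_{q_k}^m\,\varphi(N_{k-1}^m)\le\mathbb E\sum_{n=0}^{J(t)}\varphi(n).$$

*Proof.* By (8), the left side equals $\mathbb E\sum_{k\le K}\mathbf 1\{N_k^m>N_{k-1}^m\}\,\varphi(N_{k-1}^m)$. Among the episodes whose indicator is $1$, the counts $N_{k-1}^m$ are distinct integers in $[0,J(t)]$. ∎

**Proof of Theorem 1.** Since $\mathtt{OPT}\le\lambda R$ and $-f(s)\le cJ(s)$, we always have $\mathtt{Regret}(t)\le\lambda Rt+c\lambda t^2/2$. This proves the theorem for $t\le t_0:=e^{R^2/\sigma^2}$. Assume from now on that $t_0<t\le T$. Then $t>1$ and $w(0)\ge R$.

There are constants $\Gamma$ and $\kappa$, depending only on $(\lambda,\mu^p,\mu^b,R,c)$, such that
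$$g(q)\le\Gamma,\qquad\ell_q\theta_q^m\le\kappa\,\gamma_q^m\qquad(q\in[\bar Q],\ m\in\{b,p\}). \tag{9}$$
For the first, take $\Gamma=\max_{q\le\bar Q}\ell_q(\lambda R+cL_q)$. For the second, there are finitely many pairs $(q,m)$, and $\gamma_q^m$ vanishes only at $(1,p)$, where $\theta_q^m$ vanishes too.

*Confidence.* Let $\mathcal E$ be the event that $|\hat r^m(n)-r^m|\le w(n)$ for both modes and all $0\le n\le J(t)$. The case $n=0$ always holds. For $n\ge1$ we have $n/(n+2)\ge1/3$, so by (F2) each inequality fails with probability at most $2T^{-\alpha/6}\le2T^{-3/2}$. The lists are independent of $J(t)$, so a union bound conditional on $J(t)$ gives
$$\mathbb E[K\mathbf 1_{\mathcal E^c}]\le4T^{-3/2}\,\mathbb E\big[J(t)(J(t)+1)\big]\le4(\lambda^2+2\lambda)\sqrt t. \tag{10}$$

*Optimism.* On $\mathcal E$, for $2\le k\le K$, we have $0\le U_{k-1}^m-r^m\le2w(N_{k-1}^m)$. Proposition 1, equation (2) and the choice of $q_k$ give
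$$\mathtt{OPT}\le\mathtt{VAL}(Q^*;U_{k-1})\le\mathtt{VAL}(q_k;U_{k-1})\le\mathtt{VAL}(q_k)+2\sum_m\theta_{q_k}^mw(N_{k-1}^m).$$
Multiply by $\ell_{q_k}$ and apply (9). For the first episode, and on $\mathcal E^c$, use $g\le\Gamma$ instead. On every sample path we obtain
$$\sum_{k\le K}g(q_k)\le\Gamma+\Gamma K\mathbf 1_{\mathcal E^c}+2\kappa\sum_m\sum_{k\le K}\gamma_{q_k}^m\,w(N_{k-1}^m). \tag{11}$$

*Summation.* By Lemma 2 and Jensen's inequality, each of the two inner sums in (11) has expectation at most
$$\mathbb E\sum_{n=0}^{J(t)}w(n)\le2\sigma\sqrt{\alpha\log T}\;\mathbb E\sqrt{J(t)+1}\le2\sigma\sqrt{\alpha(1+\lambda t)\log T}.$$
Combining this with Lemma 1, (10) and (11) yields
$$\mathtt{Regret}(t)\le C_0+\Gamma+4\Gamma(\lambda^2+2\lambda)\sqrt t+8\kappa\sigma\sqrt{\alpha(1+\lambda t)\log T}.$$
Since $t>1$ and $\alpha\log T>1$, the theorem follows. ∎

We have not optimized the dependence of $C$ on the model parameters, which the statement in [14] also leaves unspecified. The cutoff $t_0$ ensures that the index of a mode with no samples is optimistic.

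**Free exploration.** The same two lemmas also give the constant-regret result, Theorem 3 of [14]. The greedy algorithm starts with any $q_1\in\{2,\dots,\bar Q\}$. It then proceeds as Algorithm 1 does, but with $w\equiv0$ and with the search restricted to $\{2,\dots,\bar Q\}$.

**Corollary 1 (Bounded regret of the greedy algorithm)** *Under the assumptions of §2, if $Q^*\ge2$, then the greedy algorithm satisfies $\sup_t\mathtt{Regret}(t)<\infty$. The bound may depend on the reward means.*

*Proof.* Choose $\varepsilon>0$ so that $2\lambda\varepsilon$ is smaller than every positive value of $\mathtt{OPT}-\mathtt{VAL}(q)$ with $q\le\bar Q$. If both empirical means are within $\varepsilon$ of the truth, then every $\mathtt{VAL}(q)$ is estimated within $\lambda\varepsilon$, and the next threshold is optimal. Put $\varphi^m(n)=\mathbf 1\{|\hat r^m(n)-r^m|>\varepsilon\}$. Then $g(q_k)\le\Gamma\sum_m\varphi^m(N_{k-1}^m)$ for $k\ge2$.

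Let $\gamma>0$ be the minimum of $\gamma_q^m$ over both modes and $2\le q\le\bar Q$. Lemmas 1 and 2 and (F2) give
$$\mathtt{Regret}(t)\le C_0+\Gamma+\frac{4\Gamma}{\gamma}\sum_{n\ge0}e^{-n\varepsilon^2/(2\sigma^2)},$$
which is finite and independent of $t$. ∎

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[2] X. Chen, G. Hong, and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

[3] A. Cohen, V. Subramanian, and Y. Zhang. Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems*, 14(1):69–107, 2024.

[4] J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research*, 49(5):720–731, 2001.

[5] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

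[6] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. In *International Conference on Machine Learning*, 2023. arXiv:2303.17110.

[7] A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6(3):259–267, 1960.

[8] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[9] K. J. Prabuchandran, T. Bodas, and T. Tulabandhula. Reinforcement learning algorithms for regret minimization in structured Markov decision processes. arXiv:1608.04929, 2016.

[10] S. M. Ross. *Stochastic Processes*. Wiley, second edition, 1996.

[11] S. Stidham Jr. and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research*, 37(4):611–625, 1989.

[12] K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1):15–33, 2004.

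[13] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1703.01610.

[14] W. Xing, Y. Hu, A. Kalvit, and V. Sarhangian. Online learning for dynamic service mode control. In *NeurIPS 2025 Workshop MLxOR*, 2025. Full-length version: SSRN 5123355.
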